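\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\NN}{{\rm NN}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The kNNSampler Error Bound: A Short and Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the uniform error bound of Pashmchi, Benoit and Kanagawa for the conditional distribution from which kNNSampler draws its imputations.
The existing proof rests on a relative Vapnik--Chervonenkis inequality and on McDiarmid's inequality.
Ours needs neither: the bias is controlled by counting subsets, and the variance by expanding a square.
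The only results quoted are the Sauer--Shelah lemma and Hoeffding's lemma for one real random variable.
We obtain the bound with its original constants, with higher confidence, with no lower bound on the number of neighbours, and in the presence of distance ties.
\end{abstract}

\section{Introduction}

When a response is missing from a dataset, a natural substitute is the response of a unit with a similar covariate.
kNNSampler \citep{pashmchi2025} chooses this unit uniformly at random among the $k$ nearest neighbours.
Its imputations therefore follow the empirical distribution of $k$ observed responses, the {\em kNN conditional distribution}, and the method is justified to the extent that this distribution is close to the true conditional one.

The main theorem of \citet[Theorem 1]{pashmchi2025} bounds the maximum mean discrepancy (MMD) between the two distributions, for all covariates and all admissible $k$ at once.
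Its proof, modelled on that of \citet{kpotufe2011} for real-valued regression, splits the error into a bias and a variance.
For the bias, it quotes a consequence of a relative Vapnik--Chervonenkis (VC) inequality.
For the variance, it checks a bounded-difference condition, applies McDiarmid's inequality, and then estimates the mean by a second-moment calculation.

One could shorten the text by quoting other general results, but the work would then reside in their proofs.
For example, the recent elementary proof of the relative VC inequality by \citet{portier2026} involves a convexity lemma, symmetrization with random signs, a sub-Gaussian estimate and a separate argument for sets that miss the sample.
Likewise, the variance could be referred to martingale inequalities in smooth Banach spaces \citep{pinelis1994}.

This paper proves the theorem directly.
We keep the bias--variance split and the choice of radius from \citet{kpotufe2011} and \citet{pashmchi2025}, and replace both probabilistic estimates.
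There are three steps.

\begin{itemize}
\item For small $k$, the claimed bound is at least the largest possible error. Discarding these values leaves so much room that crude estimates give the stated constants.

\item To show that every heavy ball contains $k$ covariates, we draw $k$ more and ask that {\em all} of them land in an offending ball. The probability of this is bounded below by a power and above by a ratio of binomial coefficients. No concentration inequality is involved.

\item To control a sum of noise vectors, we bound an exponential moment of its {\em squared} norm, one summand at a time. This gives the tail bound at once, with no mean left to estimate, and the tail is small enough to accommodate ties.
\end{itemize}

The devices behind these steps have precedents.
Enlarging the sample and using its symmetry goes back to \citet{vapnik1971}.
Our bias lemma is a variant of the $\epsilon$-net theorem of \citet{haussler1987}, for which \citet{komlos1992} used an auxiliary sample of unequal size.
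Reading a power of a set's mass as the chance that several fresh points all fall in it is also a known device; see \citet{rawal2026} for a recent use.
Our exponential moment bound is of the same type as the inequalities of \citet{pinelis1994}, and recursions on moment generating functions with changing weights are familiar from stochastic gradient descent \citep{harvey2019,liu2023}.
\citet{bhattacharjee2021} count tie-broken neighbour sets in Euclidean space with the Sauer--Shelah lemma.
What we contribute is the resulting proof.

Section~\ref{sec:approach} fixes the setting and the tools, and Section~\ref{sec:theory} states the theorem.
Section~\ref{sec:conclusion} concludes.
The entire proof is in Appendix~\ref{sec:proof}.

\section{Proposed Approach}
\label{sec:approach}

We recall the estimator in Section~\ref{sec:setting}, note two points at which the existing proof needs repair in Section~\ref{sec:issues}, and list the facts we quote in Section~\ref{sec:tools}.

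\subsection{Setting}
\label{sec:setting}

Covariates lie in a metric space $(\cX,d_\cX)$ and responses in a measurable space $\cY$.
A {\em ball} is a set $B(x,r):=\{x'\in\cX \mid d_\cX(x,x')\le r\}$ with $x\in\cX$ and $r>0$.
The data are
\[
(x_1,y_1),\dots,(x_n,y_n)\stackrel{i.i.d.}{\sim}P(y|x)P(x),
\]
and covariates are always counted with multiplicity.
Write $\NN(x,k)\subset\{1,\dots,n\}$ for the indices of the $k$ covariates closest to $x$.
The kNN conditional distribution $\hat P(\cdot\mid x)$ gives mass $1/k$ to each $y_j$ with $j\in\NN(x,k)$.

Ties are broken at random in the usual way \citep[e.g.,][]{chen2018}: one ordering of the indices is drawn independently of the data, and earlier indices are preferred.
Remark~\ref{rem:ties} explains why the randomness cannot be drawn afresh at every $x$.
Like the earlier work, we take measurability for granted.\footnote{For separable $\cX$, the quantifiers over balls cause no difficulty. The conditions ``some ball of mass at least $3k/n$ holds fewer than $k$ covariates'' and ``a given index set is a trace'' (Section~\ref{sec:tools}) define open sets of covariate tuples.}

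\subsection{Issues with the Existing Proof}
\label{sec:issues}

The variance argument of \citet{pashmchi2025} treats $\NN(x,k)$ as the set of all indices whose covariates lie in some ball.
This can fail when distances are tied.
Their bias argument quotes Lemma 1 of \citet{kpotufe2011}, whose constants are too optimistic, as the next remark shows.
Our proof shows that the theorem survives both issues.

\begin{remark}
The quoted lemma asserts that, with probability at least $1-\delta$, every ball of mass at least $3k/n$ holds at least $k$ covariates whenever $k\ge V\ln(2n)+\ln(8/\delta)$, where $V$ is the VC dimension of the balls.
Take the uniform distribution on $[0,1]$, $n=k^2$ and $\delta=8(2n)^Ve^{-k}=e^{-(1+o(1))k}$.
By Stirling's formula, one fixed interval of length $3k/n$ holds exactly $k-1$ covariates with probability
\[
\binom{n}{k-1}\Big(\frac{3k}{n}\Big)^{k-1}\Big(1-\frac{3k}{n}\Big)^{n-k+1}=e^{-(2-\ln 3+o(1))k}.
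\]
Since $2-\ln3<1$, this exceeds $\delta$ for large $k$.
\end{remark}

\subsection{Two Textbook Facts}
\label{sec:tools}

Given points $x_1,\dots,x_N\in\cX$, a {\em trace} is an index set of the form $\{i \mid x_i\in B\}$ for a ball $B$.

\paragraph{Sauer--Shelah Lemma.}
If the balls have VC dimension $V$, then any $N$ points have at most $(N+1)^V$ traces \citep{sauer1972,shelah1972}.

\paragraph{Hoeffding's Lemma.}
If a real random variable $U$ has mean zero and takes values in an interval of length $b$, then $\E e^{tU}\le e^{t^2b^2/8}$ for all real $t$ \citep{hoeffding1963}.

\medskip
The existing proof depends on both facts too: it uses the first explicitly, and the second underlies McDiarmid's inequality.

\section{Theory}
\label{sec:theory}

This section recalls the error metric and the assumptions of \citet{pashmchi2025}, and then states the bound.

\subsection{RKHS Embeddings of Conditional Distributions}

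Let $\cH$ be a reproducing kernel Hilbert space (RKHS) on $\cY$, with norm $\|\cdot\|$, feature map $\Phi$ and kernel $\ell(y,y')=\langle\Phi(y),\Phi(y')\rangle$.
A distribution $Q$ on $\cY$ has the mean embedding $\Phi(Q):=\int\Phi(y)\,dQ(y)$.
We abbreviate
\[
\mu(x):=\Phi(P(\cdot\mid x)),\qquad
\hat\mu_k(x):=\Phi(\hat P(\cdot\mid x))=\frac1k\sum_{j\in\NN(x,k)}\Phi(y_j).
\]
The MMD to be bounded is $\|\mu(x)-\hat\mu_k(x)\|$.

\subsection{Assumptions}

The first two assumptions concern the responses.

\begin{assumption}\label{as:lip}
For some $\lambda>0$, we have $\|\mu(x)-\mu(x')\|\le\lambda\,d_\cX(x,x')$ for all $x,x'\in\cX$.
\end{assumption}

\begin{assumption}\label{as:ker}
For some $C_{\rm ker}>0$, we have $0\le\ell(y,y')\le C_{\rm ker}^2$ for all $y,y'\in\cY$.
\end{assumption}

The inner product of two mean embeddings is an average of kernel values, so it lies in $[0,C_{\rm ker}^2]$.
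Hence any two distributions $Q,Q'$ on $\cY$, point masses included, satisfy
\begin{equation}\label{eq:diam}
\|\Phi(Q)-\Phi(Q')\|\le D:=\sqrt2\,C_{\rm ker}.
\end{equation}

The other two concern the covariates. The exponent $d$ plays the role of an intrinsic dimension.

\begin{assumption}\label{as:dim}
For some $C_{\rm dist},r_{\rm max},d>0$, we have $P(B(x,r))\le C_{\rm dist}\,\epsilon^{-d}P(B(x,\epsilon r))$ for all $x\in\cX$, $0<r<r_{\rm max}$ and $0<\epsilon<1$.
\end{assumption}

\begin{assumption}\label{as:vc}
The balls of $\cX$ form a class of finite VC dimension $V\ge1$.
\end{assumption}

\subsection{Error Bounds and Convergence Rates}

The following statement, proved in Appendix~\ref{sec:proof}, contains Theorem 1 of \citet{pashmchi2025}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lip}--\ref{as:vc}, fix $0<\delta<1$ and put $L:=V\ln n-\ln\delta$.
Outside an event of probability at most $\delta^3+\delta^4\le2\delta$, we have
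\begin{equation}\label{eq:main}
\|\mu(x)-\hat\mu_k(x)\|^2\le
4C_{\rm ker}^2\,\frac{1+4L}{k}
+2\lambda^2r^2\left(\frac{3C_{\rm dist}}{P(B(x,r))}\cdot\frac kn\right)^{2/d}
\end{equation}
for every $x\in\cX$, $k\in\{1,\dots,n\}$ and $0<r<r_{\rm max}$ such that
\begin{equation}\label{eq:cond}
\frac kn<\frac{P(B(x,r))}{3C_{\rm dist}}.
\end{equation}
\end{theorem}

\paragraph{Relation to the Original Statement.}
The bound (\ref{eq:main}) is unchanged.\footnote{A parenthesis is left open in the original display. We close it as in Lemma 3 of that paper, which gives the stronger reading.}
The original allows failure probability $2\delta$, and imposes $k\ge V\ln(2n)+\ln(8/\delta)$ in addition to (\ref{eq:cond}).

\paragraph{Consistency and Convergence Rates.}
The consequences drawn in that paper carry over.
For fixed $\delta$ and fixed $x$ in the support of the covariate distribution, the bound is $O(\ln(n)/k+(k/n)^{2/d})$.
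It vanishes when $\ln(n)/k\to0$ and $k/n\to0$, and is $O(n^{-2/(2+d)}\ln n)$ when $k$ is of order $n^{2/(2+d)}$.

\begin{remark}\label{rem:ties}
If ties were broken independently at each $x$, the original theorem would be false.
Give $\cX=\{0,1\}^{\mathbb N}$ the uniform distribution and the distance $2^{-m}$, where $m$ is the length of the longest common prefix.
Let $y$ be a fair bit independent of $x$, and let $\ell(y,y')=\mathbb I[y=y']$.
The assumptions hold with $\lambda=1/10$, $C_{\rm ker}=d=r_{\rm max}=1$ and $C_{\rm dist}=V=2$.
Take $r=1/2$ and $k=5n/128$, and let $n\to\infty$ through multiples of $128$.
The neighbours of $x$ consist of the roughly $4n/128$ covariates sharing its first five digits, and of roughly $n/128$ chosen from a tied group of roughly $4n/128$.
About half of each group has response $1$.
Among infinitely many $x$ with the same first five digits, some would choose only responses $1$ from the tied group, and so give the value $1$ mass about $3/5$.
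The squared error there tends to $1/50$, whereas the limit of the bound (\ref{eq:main}) is below $1/200$.
\end{remark}

\section{Conclusion and Discussion}
\label{sec:conclusion}

The error bound for kNNSampler follows from one count of subsets and one induction, once the values of $k$ for which it is trivial are set aside.
The argument also covers ties and does not depend on the lemma quoted in the original proof.

Two limitations remain.
(i) We aimed at the published constants and did not optimize them; in particular, the factor $\ln n$ from the union bound is still present.
(ii) The proof uses the diameter bound (\ref{eq:diam}) twice, so, like the original, it does not cover unbounded kernels.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{proof}
The left side of (\ref{eq:main}) is at most $D^2$ by (\ref{eq:diam}), and the first term on the right equals $D^2(2+8L)/k$.
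So only $k>2+8L$ needs attention, and in particular we may assume $n\ge3$.
We work on the event where the conclusions of Lemmas~\ref{lem:bias} and \ref{lem:var} below both hold.
Its complement has probability at most $\delta^3+\delta^4$.

Let $x,k,r$ satisfy (\ref{eq:cond}) and $k>2+8L$, and put
\[
\epsilon:=\left(\frac{3C_{\rm dist}}{P(B(x,r))}\cdot\frac kn\right)^{1/d}<1.
\]
Assumption~\ref{as:dim} gives $P(B(x,\epsilon r))\ge3k/n$, so by Lemma~\ref{lem:bias} the $k$ nearest neighbours of $x$ lie in $B(x,\epsilon r)$.
Now write
\[
\hat\mu_k(x)-\mu(x)
=\underbrace{\frac1k\sum_{j\in\NN(x,k)}\big(\mu(x_j)-\mu(x)\big)}_{u}
+\underbrace{\frac1k\sum_{j\in\NN(x,k)}\big(\Phi(y_j)-\mu(x_j)\big)}_{v}.
\]
Assumption~\ref{as:lip} gives $\|u\|\le\lambda\epsilon r$, and Lemma~\ref{lem:var} gives $\|v\|^2\le D^2(1+4L)/k$.
Since $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$, the bound (\ref{eq:main}) follows.
\end{proof}

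\subsection{Bias Bound}

\begin{lemma}\label{lem:bias}
Let $n\ge3$ and let Assumption~\ref{as:vc} hold.
With probability at least $1-\delta^3$, for every integer $k$ with $8L<k\le n$, every ball of mass at least $3k/n$ holds at least $k$ of $x_1,\dots,x_n$.
\end{lemma}

\begin{proof}
Let $p_k$ be the probability that the claim fails for a given $k$.
Draw $k$ further independent covariates $x_{n+1},\dots,x_{n+k}$ from $P(x)$.
Call a $k$-element subset of $\{1,\dots,n+k\}$ a {\em cluster} if it is contained in a trace of $x_1,\dots,x_{n+k}$ that has at most $2k$ elements.

Given $x_1,\dots,x_n$ for which the claim fails, fix an offending ball.
All $k$ new points land in it with probability at least $(3k/n)^k$, and their indices then form a cluster.
On the other hand, the Sauer--Shelah lemma allows at most $(n+k+1)^V\binom{2k}{k}$ clusters, and by symmetry every $k$-element subset is equally likely to be one.
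Therefore
\[
p_k\Big(\frac{3k}{n}\Big)^k
\le\Pr\big(\{n+1,\dots,n+k\}\text{ is a cluster}\big)
\le(n+k+1)^V\,\frac{\binom{2k}{k}}{\binom{n+k}{k}}
\le n^{2V}\Big(\frac{2k}{n}\Big)^k,
\]
because $2n+1\le n^2$ and the ratio of binomial coefficients is $\prod_{i=1}^k\frac{k+i}{n+i}$.
As $k>8L$ and $8\ln(3/2)>3$, we get $p_k\le n^{2V}(2/3)^k\le n^{2V}e^{-3L}$.
The sum over at most $n$ values of $k$ is at most $n^{3V}e^{-3L}=\delta^3$.
\end{proof}

\subsection{Variance Bound}

\begin{lemma}\label{lem:var}
Let $n\ge3$, let Assumptions~\ref{as:ker} and \ref{as:vc} hold, and put $z_j:=(\Phi(y_j)-\mu(x_j))/D$.
With probability at least $1-\delta^4$,
\[
\Big\|\sum_{j\in\NN(x,k)}z_j\Big\|^2\le k(1+4L)
\qquad\text{for all } x\in\cX \text{ and } k\in\{1,\dots,n\}.
\]
\end{lemma}

\begin{proof}
Condition on the covariates and on the tie-breaking order, so that the $z_j$ are independent with mean zero.
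By (\ref{eq:diam}), $\|z_j\|\le1$, and for fixed $s\in\cH$ the variable $\langle s,z_j\rangle$ lies in an interval of length $\|s\|$.
Expanding the square and applying Hoeffding's lemma gives, for $c>0$,
\begin{equation}\label{eq:step}
\E\,e^{c\|s+z_j\|^2}\le e^{c+c\|s\|^2}\,\E\,e^{2c\langle s,z_j\rangle}\le e^{c}\,e^{(c+c^2/2)\|s\|^2}.
\end{equation}
Fix any $k$ distinct indices, and let $S_0=0,S_1,\dots,S_k$ be the partial sums of the corresponding $z_j$.
The weights $c_i:=2/(k+i)$ satisfy $c_i+c_i^2/2=2(k+i+1)/(k+i)^2\le c_{i-1}$ for $1\le i\le k$.
So (\ref{eq:step}), applied conditionally on $S_{i-1}$, yields $\E\,e^{c_i\|S_i\|^2}\le e^{c_i}\,\E\,e^{c_{i-1}\|S_{i-1}\|^2}$.
Since $c_k=1/k$ and $c_1+\dots+c_k\le\int_k^{2k}2\,dt/t=\ln4$, it follows that $\E\,e^{\|S_k\|^2/k}\le4$.
By Markov's inequality,
\begin{equation}\label{eq:tail}
\Pr\big(\|S_k\|^2>k(1+4L)\big)\le(4/e)\,e^{-4L}.
\end{equation}

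It remains to count the sets $\NN(x,k)$.
Let $\rho$ be the distance from $x$ to its $k$-th nearest neighbour, and put
\[
A:=\{j\mid d_\cX(x,x_j)<\rho\},\qquad A':=\{j\mid d_\cX(x,x_j)\le\rho\}.
\]
Then $\NN(x,k)$ consists of $A$ and the first $k-|A|$ elements of $A'\setminus A$ in the tie-breaking order, so it is determined by $(k,A,A')$.
Radii slightly above and below $\rho$ show that $A'$ is a trace, and that $A$ is either empty or a different trace.
By the Sauer--Shelah lemma there are at most $n(n+1)^{2V}$ such triples.
For $n\ge3$ we have $(4/e)\,n(n+1)^2\le\frac83n^3\le n^4$, so the union bound and (\ref{eq:tail}) leave a failure probability of at most
\[
(4/e)\,n(n+1)^{2V}e^{-4L}\le n^{4V}e^{-4L}=\delta^4.
\]
Averaging over the covariates and the order finishes the proof.
\end{proof}

\end{document}
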